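# Nearly Tight Size Bounds for Exact Routing and Scheduling Programs in Millimeter-Wave Networks with Bounded Rate Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter-wave (mmWave) base stations can be backhauled wirelessly from a single gateway. When links conflict only through shared RF chains, the feasible schedules form a matching polyhedron with exponentially many odd-set constraints. Yuan, Lin, Widmer and Hollick replace these constraints by a small relaxation whose throughput guarantee tends to $2/3$. We ask how small a program can be if it describes the throughput region exactly. The answer depends on the *rate spread* $\kappa$, which bounds the ratio of an incoming to an outgoing link capacity at any one station.

For $W$ stations and paths of at most $D$ hops, we construct an exact linear program of size $W^{O(\kappa\log(D+1))}$. For bounded $\kappa$ this is quasi-polynomial on every topology, although matching polytopes require exponential size. Conversely, whenever $\kappa$ and $W/\kappa$ exceed a constant, we construct a three-hop network, with one gateway RF chain per gateway link, for which every exact linear or semidefinite program has size $(W/\kappa)^{\Omega(\kappa)}$. For large $\kappa\le\sqrt W$, the worst-case exponent is thus determined up to a constant factor at any fixed depth $D\ge3$, and up to a factor $O(\log W)$ in general.

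## I. Introduction

Dense mmWave deployments make it expensive to bring fiber to every base station (mmBS). With self-backhauling, a macro station (eNB) serves as the gateway and the mmBSs relay traffic for one another. Narrow beams remove most interference, so the main constraint is that an RF chain serves one link at a time.

Yuan et al. [1] give two ways to optimize routing and scheduling in this model. The first is exact and runs in polynomial time, but it works implicitly with a linear program (LP) of exponential size. The second writes down a small LP without the odd-set constraints and repairs its solution by edge coloring, with a guarantee that approaches $2/3$. How far can the exact program be compressed?

The known lower bounds for matching suggest that it cannot be compressed at all. A backhaul schedule, however, must also carry a flow. A relay has to receive whatever it sends, so if its link rates are comparable, it cannot transmit for almost the whole frame. We show that this suffices to enforce all odd-set constraints with quasi-polynomially many auxiliary variables and constraints (Theorem 1). We also show that the linear dependence of the exponent on the rate spread is unavoidable, even for semidefinite programs (SDPs) designed for one network (Theorem 2). Both results concern the size of programs. The constants are large, and we do not propose the LP as a practical scheduler.

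Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV rewrites odd sets as cuts. Sec. V builds the exact LP, and Sec. VI proves the lower bound. Sec. VII covers other network models, and Sec. VIII lists what remains open.

## II. Related Work

Link scheduling through Edmonds' polyhedron [2] goes back to Hajek and Sasaki [3]. Polynomial-time algorithms for mmWave networks appear in [1], [4], and [5] treats further duplexing and interference models. These works bound running time rather than the size of an explicit exact program.

Small formulations for perfect matching are known on restricted topologies, such as graphs of bounded genus [6]. For the complete graph on $n$ vertices, Rothvoß [7] proved an LP lower bound of $2^{\Omega(n)}$. Sinha [8] proved $\binom{n}{\Omega(1/\varepsilon)}$ for $(1+\varepsilon)$-approximate LPs. A recent OpenAI preprint [9] proves $2^{\Omega(n)}$ for SDPs. It follows the approach of Lee, Raghavendra and Steurer [10], which has also been strengthened for constraint satisfaction [11].

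In contrast, our upper bound allows any topology and restricts the capacities. It combines four known ideas:

- the Padberg–Rao analysis of odd cuts [12];
- Karger's description of small cuts by a few edges of a random tree [13];
- Littlestone's online learning algorithm [14];
- the conversion of Boolean formulas and protocols into LPs [15], [16].

Our lower bound concerns the throughput region, which has one coordinate per station. With spread $\kappa$, our reduction can afford odd sets spanning only $O(\kappa)$ edges. We therefore need odd sets that are both small and sparse, whereas those of [8] are cliques and those of [9] have linear size. As in [9], we use Grigoriev's parity functional [17] and control a weighted Gram matrix while averaging one coordinate at a time. The averaging theorem of [9] assumes independent choices in different coordinates. Ours are correlated, and Lemma 7 handles this.

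## III. System Model

A backhaul network is a directed graph $G=(\mathcal V,\mathcal E)$ on one eNB and $W\ge2$ mmBSs, with link capacities $c_e>0$. Node $v$ has $b_v$ RF chains, where $b_{\rm eNB}=R$ and $b_v=1$ for an mmBS. A schedule divides a unit frame into slots. In each slot, at most $b_v$ active links meet $v$.

Let $t_e$ be the total active time of link $e$, and write $t(F)=\sum_{e\in F}t_e$. The sets $\delta^-(v)$, $\delta^+(v)$ and $\delta(v)$ contain the links entering, leaving and meeting $v$. The throughput of an mmBS is
$$h_v(t)=\sum_{e\in\delta^-(v)}c_et_e-\sum_{e\in\delta^+(v)}c_et_e .$$
We call $t$ *admissible* if it comes from a schedule and $h(t)\ge0$. The *throughput region* is $\mathrm{Reg}(G)=\{h(t):t\text{ admissible}\}$. Both steps of maximum throughput fair scheduling (MTFS) [1] are LPs over this region, as are the variants with per-station requirements.

**Definition 1 (Spread and depth).** The *rate spread* $\kappa$ is the least number $\kappa\ge1$ with $c_e\le\kappa c_{e'}$ whenever $e$ enters and $e'$ leaves the same mmBS. The *depth* $D\ge1$ is the largest number of links on a simple directed path.

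Thus $D\le W$, and $\kappa$ is at most the ratio of the largest capacity to the smallest.

**Definition 2 (Exact formulation).** A linear formulation of size $r$ expresses $\mathrm{Reg}(G)$ as an affine image of a polyhedron with $r$ inequalities. A semidefinite formulation of size $r$ expresses it as an affine image of an affine section of the cone of real $r\times r$ positive semidefinite (PSD) matrices.

A formulation may depend on the whole network, including its capacities. Linear formulations are special cases of semidefinite ones.

## IV. Preliminary: Odd Sets as Cuts

Let $\mathcal V_1$ be the set of nodes with odd $b_v$. Call $S\subseteq\mathcal V$ *odd* or *even* according to the parity of $|S\cap\mathcal V_1|$. By Edmonds' $b$-matching theorem [2], [18, Ch. 31], $t\ge0$ comes from a schedule if and only if
$$t(\delta(v))\le b_v\quad\forall v,\qquad t(\mathcal E(O))\le\frac{b(O)-1}{2}\quad\forall\text{ odd }O,\tag{1}$$
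where $\mathcal E(O)$ is the set of links inside $O$.

Ignore directions and add an *idle node* $*$ joined to every node. Give link $e$ the weight $w_e=t_e$, and give the edge $v*$ the weight $b_v-t(\delta(v))$. For $S\subseteq\mathcal V$, let $\partial S$ be its cut in this graph. Then $w(\partial S)=b(S)-2t(\mathcal E(S))$, so the conditions on $t$ become
$$w\ge0,\qquad w(\partial O)\ge1\quad\forall\text{ odd }O.\tag{2}$$

Call $S\subseteq\mathcal V$ *light* if $w(\partial S)<1$. Two nodes of $\mathcal V\cup\{*\}$ belong to the same *class* if no light set contains exactly one of them.

**Lemma 1.** If (2) holds, every class that does not contain $*$ is even.

*Proof.* This is the argument of [12]. Take a Gomory–Hu tree [18, Ch. 15], that is, a tree on $\mathcal V\cup\{*\}$ in which removing any edge leaves the two sides of a minimum cut between its ends. Root it at $*$ and delete the edges whose cuts have weight below $1$. The remaining components are exactly the classes. The subtree below a deleted edge is light, hence even by (2). A component avoiding $*$ is one such subtree with disjoint such subtrees removed. ∎

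Bounded spread does not make the odd-set constraints redundant.

**Observation 1.** Even for $\kappa=R=1$, there can be $2^{W/3}$ odd-set constraints none of which can be dropped from the description of the admissible vectors.

*Proof.* Use unit capacities. Let $u_0$ be the eNB, join $u_{i-1}$ to $u_i$ by two disjoint two-hop paths for $i=1,\dots,W/3$, and add a link from $u_0$ to $u_{W/3}$. Each choice of paths closes an odd cycle. Link time $1/2$ on that cycle violates the constraint of its node set. It satisfies all other constraints in (1), as well as $h\ge0$. ∎

## V. Exact Linear Program for Bounded Spread

Call $t$ *loop-free* if its support has no directed cycle. As noted in [1], flow around a cycle can be cancelled. Hence every admissible $t$ has an admissible loop-free $t'\le t$ with $h(t')=h(t)$.

**Theorem 1.** For every backhaul network there is an explicit LP with $W^{O(\kappa\log(D+1))}$ variables and constraints whose projection $Q$ onto the link times has two properties:

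1. every $t\in Q$ is admissible;
2. every admissible loop-free $t$ lies in $Q$.

In particular, $h(Q)=\mathrm{Reg}(G)$.

The idea is to locate a few nodes of an unknown odd set, and a few nodes outside it, until no light set agrees with these positions. A single flow between the located nodes then certifies (2).

### A. Step (i): bounding the family of light sets

The *Littlestone dimension* $\dim\mathcal F$ of a set family [14] is defined as follows. The empty family has dimension $-1$, and other families have dimension at least $0$. For $j\ge1$, we have $\dim\mathcal F\ge j$ if, for some $v$, the members containing $v$ and the members avoiding $v$ both form families of dimension at least $j-1$. Equivalently, there is a complete binary tree of membership queries, of depth $j$, in which every leaf is reached by a member of $\mathcal F$.

**Lemma 2.** Let $t$ be admissible and loop-free, and put $k=\lfloor2\kappa+2\rfloor$. The family $\mathcal L$ of light sets satisfies
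$$\dim\mathcal L\le k\,\bigl(5+2\log_2(D+1)\bigr).$$

*Proof.* For an mmBS $v$, let $m_v=b_v-t(\delta^+(v))$. This is the total weight of its incoming links and its idle edge. Since $h_v\ge0$,
$$t(\delta^+(v))\le\kappa\,t(\delta^-(v))\le\kappa m_v,$$
and so $m_v\ge1/(\kappa+1)$.

Let each mmBS pick one of these edges, with probability proportional to weight. As $t$ is loop-free, the picked edges form a forest with roots eNB and $*$. Every path to a root has at most $D+1$ edges. Edge $e$ is picked with probability at most $(\kappa+1)w_e$. By Markov's inequality, a given light set is crossed by at most $k$ forest edges with probability at least $1/2$.

Take a query tree of depth $d=\dim\mathcal L$, and choose a light set for each leaf. Fix a forest for which at least $2^{d-1}$ of the chosen sets are crossed at most $k$ times. Let $S$ be such a set, and let $v_1,\dots,v_d$ be the nodes queried on the way to its leaf. Encode the leaf by two items:

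- the bit that says whether $\mathrm{eNB}\in S$;
- the pairs $(i,j)$ such that the $j$-th edge on the forest path of $v_i$ crosses $S$ and lies on none of the paths of $v_1,\dots,v_{i-1}$.

There are at most $k$ such pairs.

The code determines the leaf. Suppose the first $i-1$ answers, and the crossing edges on their paths, are known. The query tree gives $v_i$, and the code gives the remaining crossing edges on its path. Their total number and the position of the root decide whether $v_i\in S$.

We may assume $u=d/k\ge1$. Counting codes gives
$$2^{d-1}\le2\sum_{i\le k}\binom{d(D+1)}i\le2\bigl(eu(D+1)\bigr)^k .$$
Since $k\ge4$, we obtain $u\le2+\log_2u+\log_2(D+1)$. The inequality $\log_2u\le(u+1)/2$ finishes the proof. ∎

### B. Step (ii): building the program

A *record* $\rho$ is a list of pairs $(v,a)\in\mathcal V_1\times\{0,1\}$. A set $S\subseteq\mathcal V$ *agrees* with $\rho$ if $\mathbf 1[v\in S]=a$ for every listed pair. Define the cone
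$$F(\rho)=\{(w,\lambda)\ge0:\ w(\partial S)\ge\lambda\text{ for all }S\text{ that agree with }\rho\}.$$
If $\rho$ is contradictory, this is the nonnegative orthant. Otherwise, by the max-flow min-cut theorem, it says that the capacities $w$ carry a flow of value $\lambda$ from the nodes labeled $1$ to $*$ and the nodes labeled $0$. In either case it has an LP with $O(|\mathcal E|+W)$ variables and constraints.

> **Algorithm 1: Construction of the exact LP**
>
> 1. Halve $\mathcal V_1$ recursively into blocks, down to single nodes. Set $J=\lfloor k(5+2\log_2(D+1))\rfloor+1$.
> 2. Set $K_0(\rho)=F(\rho)$. For $j\ge1$, set $K_j(\rho)=K_j(\rho,\mathcal V_1,0)$.
> 3. For a block $B$ with halves $B',B''$ and a bit $a$, form the Minkowski sum
> $$K_j(\rho,B,a)=\sum_{a'\in\{0,1\}}\Bigl(K_j(\rho,B',a')\cap K_j(\rho,B'',a\oplus a')\Bigr).$$
> 4. For a single node, set $K_j(\rho,\{v\},a)=K_{j-1}\bigl(\rho+(v,1-a)\bigr)$.
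> 5. Return $Q=\{t:\ h(t)\ge0,\ (w(t),1)\in K_J(\emptyset)\}$.

Sums and intersections are written with a separate copy of $(w,\lambda)$ for each operand.

### C. Analysis of the program

**Lemma 3.** If an odd set $O$ agrees with $\rho$, then $w(\partial O)\ge\lambda$ holds on $K_j(\rho)$.

*Proof.* We use induction along the construction. We prove at the same time that the inequality holds on $K_j(\rho,B,a)$ whenever $|O\cap B|\not\equiv a\pmod2$. This covers $K_j(\rho)$ for $j\ge1$, because $O$ is odd. For $j=0$ the inequality is part of the definition.

In line 3, for each $a'$, the bit of one half differs from the parity of $O$ on that half. So the inequality holds on both summands, and hence on their sum. In line 4, $O$ agrees with the extended record. ∎

**Lemma 4.** Suppose $w$ satisfies (2), and let $\mathcal L_\rho$ be the family of light sets that agree with $\rho$. If $\dim\mathcal L_\rho<j$, then $(w,1)\in K_j(\rho)$.

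*Proof.* For $j=0$, no light set agrees with $\rho$, so $(w,1)\in F(\rho)$. For $j\ge1$, use Littlestone's prediction
$$P=\{v\in\mathcal V:\ \dim\mathcal L_{\rho+(v,1)}\ge j-1\},$$
where we extend the notation for records to all of $\mathcal V$.

Nodes of one class lie in the same light sets, so $P$ is a union of classes. It avoids the class of $*$, whose nodes lie in no light set. By Lemma 1, $P$ is even.

Next, for every $v$,
$$\dim\mathcal L_{\rho+(v,\,1-\mathbf 1[v\in P])}<j-1 .$$
For $v\notin P$ this is the definition of $P$. For $v\in P$ its failure would give $\dim\mathcal L_\rho\ge j$.

By induction on $j$, the point $(w,1)$ therefore lies in $K_j(\rho,B,|P\cap B|\bmod2)$ for every single-node block $B$. The same follows for larger blocks: in line 3, take $a'=|P\cap B'|\bmod2$ and use zero in the other summand. For $B=\mathcal V_1$ the bit is $0$, as required. ∎

*Proof of Theorem 1.* All cones lie in the nonnegative orthant, so Lemma 3 and (2) give the first property. Lemmas 2 and 4 give the second.

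Each $K_j(\rho)$ is built from at most $4^{\lceil\log_2|\mathcal V_1|\rceil}\le4(W+1)^2$ cones of level $j-1$. The total size is
$$O(|\mathcal E|+W)\,(2W+2)^{2J}=W^{O(\kappa\log(D+1))}.\qquad∎$$

## VI. Lower Bound for Linear and Semidefinite Programs

**Theorem 2.** There are constants $\alpha,C>0$ with the following property. For all integers $\kappa\ge C$ and $W\ge C\kappa$, there is a network with $W$ mmBSs, depth $3$, capacities in $\{1,2,\kappa\}$, and one eNB RF chain per eNB link, for which every exact linear or semidefinite formulation has size at least $(W/\kappa)^{\alpha\kappa}$.

Hence, for fixed $D\ge3$ and $C\le\kappa\le\sqrt W$, the worst-case size over networks of spread at most $\kappa$ and depth at most $D$, with $R$ unrestricted, is $W^{\Theta(\kappa)}$. Taking $\kappa=\lfloor W/C\rfloor$ gives $2^{\Omega(W)}$. So without a bound on the spread, the exponential size of the exact description in [1] is optimal up to a constant in the exponent.

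### A. A hard matrix with sparse odd sets

There is a constant $\iota>0$ such that, for every large $\tau$, some $4$-regular graph $X$ on $\tau$ vertices has $|\partial A|\ge\iota|A|$ whenever $|A|\le\tau/2$ [19]. Take $\tau$ odd.

Replace each vertex of $X$ by a $5$-clique consisting of a *center* and four *ports*. Let each edge of $X$ join two ports, using every port once. The resulting graph $H$ has $n=5\tau$ vertices, $m=12\tau$ edges and maximum degree $5$.

Let $H_q$ have vertex set $V(H)\times[q]$, with $(u,a)$ adjacent to $(v,a')$ whenever $uv\in E(H)$. For $x\in[q]^{V(H)}$, the vertices $(v,x_v)$ induce a copy of $H$. Denote its edge set by $E_x$. For a matching $M$ of $H_q$ and $\zeta\in[1/2,1]$, put
$$S_\zeta(x,M)=n-2|M\cap E_x|-\zeta .$$
This is nonnegative because $n$ is odd. Its *PSD rank* is the least $r$ such that $S_\zeta(x,M)=\operatorname{tr}(A_xG_M)$ for some $r\times r$ PSD matrices $A_x,G_M$.

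**Lemma 5.** There is a constant $\alpha_0>0$ such that $S_\zeta$ has PSD rank at least $q^{\alpha_0\tau}$ whenever $\tau$ and $q$ exceed absolute constants.

*Proof.* We plant a matching of $H$ in the copy $E_x$ and choose the rest of $M$ at random. A small factorization would make the entry close to a low-degree sum of squares in the planted edges. The expansion of $X$ rules this out. Appendices A and B give the full proof. ∎

### B. The network

*Proof of Theorem 2.* Let $\tau$ be the largest odd integer at most $\kappa/250$, and let $q=\lfloor\sqrt{W/(41\tau)}\rfloor$. Then $q\ge\sqrt{W/\kappa}$, and Lemma 5 applies if $C$ is large.

Create an mmBS for each vertex of $H_q$, with a link of capacity $\kappa$ from the eNB. For each edge $g$ of $H_q$, name its ends $u,v$, and create three mmBSs $g_0,g_1,g_2$ with the following links.

| Link | eNB $\to g_0$ | $g_0\to g_1$ | $u\to g_1$ | $g_1\to g_2$ | $v\to g_2$ |
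|---|---|---|---|---|---|
| Capacity | $2$ | $\kappa$ | $2$ | $2$ | $1$ |

This uses $5\tau q+36\tau q^2\le W$ mmBSs. Attach any remaining mmBSs to the eNB by unit links, and give the eNB one RF chain per link. The depth is $3$.

*Valid inequalities.* Define the linear function
$$\varphi_g(h)=\tfrac12\,(h_{g_0}+h_{g_1}+2h_{g_2}).$$
Substituting the capacities gives
$$\varphi_g(h(t))=t_{(\mathrm{eNB},g_0)}+t_{(u,g_1)}+t_{(g_1,g_2)}+t_{(v,g_2)} .$$
In one slot at most three of these four links are active, and three only if both $(u,g_1)$ and $(v,g_2)$ are. The edges $g$ for which this happens form a matching of $H_q$. Therefore every $h\in\mathrm{Reg}(G)$ satisfies
$$\sum_{g\in E_x}\varphi_g(h)\le2m+\frac{n-1}2\qquad\forall x.\tag{3}$$

*Achievable points.* Put $\eta=2/(\kappa+2)$, so that $\kappa\eta=2(1-\eta)$. Given a matching $M$ of $H_q$, use two slots.

- For time $1-\eta$, activate every link $(\mathrm{eNB},g_0)$. Also activate $(u,g_1)$ and $(v,g_2)$ for $g\in M$, and $(g_1,g_2)$ for $g\notin M$.
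- For time $\eta$, activate all links of capacity $\kappa$.

Every mmBS that transmits receives at least $2(1-\eta)$ and sends at most that amount. The throughput vector $h^M$ thus lies in $\mathrm{Reg}(G)$, and
$$\varphi_g(h^M)=(1-\eta)\bigl(2+\mathbf 1[g\in M]\bigr).$$
The slack of (3) at $h^M$ equals $\frac{1-\eta}2S_\zeta(x,M)$, where
$$\zeta=1-\frac{2(4m+n-1)}\kappa\ \ge\ 1-\frac{106\tau}\kappa\ \ge\ \frac12 .$$

If a polytope has a semidefinite formulation of size $r$, every matrix of slacks of valid inequalities at its points has PSD rank at most $r+1$ [20]. Lemma 5 gives $r+1\ge q^{\alpha_0\tau}=(W/\kappa)^{\Omega(\kappa)}$. ∎

## VII. Extension to Other Network Models

### A. Multiple RF chains at each node

Under the node expansion of [1], a slot is a $b$-matching with arbitrary $b_v\ge1$, so (1) still applies. Sections IV and V never use $b_v=1$, and Theorem 1 holds with the same size. If all $b_v$ are even, there are no odd sets and the node constraints suffice.

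### B. Access links and uplink traffic

A user terminal can be treated as an mmBS with no outgoing link. Theorem 1 then holds with the terminals counted in $W$ and the access links included in $\kappa$ and $D$. Pure relays add the equations $h_v=0$. Reversing all links gives both theorems for uplink-only traffic, with the spread measured in the reversed network.

## VIII. Conclusions

Flow conservation changes the cost of describing schedules. With bounded rate spread, the throughput region of every single-gateway backhaul network has an exact LP of quasi-polynomial size, and of polynomial size at bounded depth. The exponent must grow linearly with the spread, and semidefinite programming does not avoid this.

Two questions remain open. We do not know whether the factor $\log(D+1)$ can be removed from the exponent. Also, our lower bound uses many RF chains at the eNB, so smaller programs may exist for fixed $R$.

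## Appendix

### A. Square roots of conditional expectations

Assume $q$ is large and put $p=1+1/\ln q\in(1,2]$. We write $\|\cdot\|_p$ for the Schatten norm and $\|\cdot\|_F$ for the Frobenius norm. For a random PSD matrix $\Gamma$, let
$$\operatorname{Ent}\Gamma=\mathbb E\operatorname{tr}\Gamma^p-\operatorname{tr}(\mathbb E\Gamma)^p .$$
We use two published inequalities.

**(I)** (Ando [21].) For PSD matrices $A,B$, $0<\theta\le1$, and any unitarily invariant norm, $\|A^\theta-B^\theta\|\le\|\,|A-B|^\theta\|$.

**(II)** (Chen and Tropp [22].) If $\Gamma$ is a function of independent variables $\xi_1,\dots,\xi_N$, then $\sum_i\operatorname{Ent}\mathbb E[\Gamma\mid\xi_i]\le\operatorname{Ent}\Gamma$. For two variables, this is their subadditivity theorem for the $p$-th power, rearranged. Induction gives the general case.

Orient the edges of $H$ arbitrarily, and draw $\mu=17\tau$ independent *tables*:

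- for each vertex $v$, a uniform map $\pi_v$ from $[q]$ to the edges of $H$ at $v$;
- for each edge $e$, a uniform permutation $\sigma_e$ of $[q]$.

A *pin* prescribes the value of one entry of one table. Let $\Sigma_i$ be the set of pins of table $i$. Put $N_i=q$ for a vertex table and $N_i=\lfloor\sqrt q\rfloor$ for a permutation.

**Lemma 6.** Let $\Gamma$ be a PSD-valued function of table $i$. For $s\in\Sigma_i$, let $\Delta_s=\mathbb E[\Gamma\mid s]^{1/2}-(\mathbb E\Gamma)^{1/2}$. Then, for uniform $s$,
$$\mathbb E_s\|\Delta_s^2\|_p^p\le\frac{2\ln q}{N_i}\,\mathbb E\|\Gamma\|_p^p .$$

*Proof.* For $a,b\ge0$,
$$(p-1)(a^{p/2}-b^{p/2})^2\le a^p-b^p-pb^{p-1}(a-b).$$
Indeed, this rearranges to the weighted AM–GM inequality
$$pab^{p-1}\le(2-p)a^p+2(p-1)(ab)^{p/2}.$$
Expanding in eigenbases of two PSD matrices $A,B$ gives the corresponding trace inequality. Apply (I) to $A^{p/2}$ and $B^{p/2}$, with $\theta=1/p$ and the norm $\|\cdot\|_{2p}$. Together these give
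$$(p-1)\|A^{1/2}-B^{1/2}\|_{2p}^{2p}\le\operatorname{tr}\bigl[A^p-B^p-pB^{p-1}(A-B)\bigr].$$

Call the table $\xi$. Take $B=\mathbb E\Gamma$ and $A=\mathbb E[\Gamma\mid\xi(a)=c]$, and average over $c$. The linear term vanishes, so
$$\mathbb E_c\|\Delta_{(a,c)}^2\|_p^p\le\ln q\cdot\operatorname{Ent}\mathbb E[\Gamma\mid\xi(a)].\tag{4}$$
For a vertex table, average (4) over $a$, and use (II) and $\operatorname{Ent}\Gamma\le\mathbb E\|\Gamma\|_p^p$.

For a permutation, fix $N=N_i$ distinct positions $a_1,\dots,a_N$. Let $c_1,\dots,c_N$ be independent and uniform in $[q]$. They are distinct with probability $\psi\ge1/2$. On that event set
$$\Gamma'=\psi^{-1}\,\mathbb E[\Gamma\mid\xi(a_j)=c_j\ \forall j],$$
and otherwise set $\Gamma'=0$. Then $\mathbb E[\Gamma'\mid c_j=c]=\mathbb E[\Gamma\mid\xi(a_j)=c]$. By convexity,
$$\mathbb E\|\Gamma'\|_p^p\le\psi^{1-p}\,\mathbb E\|\Gamma\|_p^p\le2\,\mathbb E\|\Gamma\|_p^p .$$
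Sum (4) over the $N$ positions and apply (II) to $\Gamma'$. Averaging over the choice of positions finishes the proof. ∎

A *pin set* $s$ contains at most one pin of each table. Put $\omega_i=N_i/(6|\Sigma_i|\ln q)$, and let $\omega(s)$ be the product of $\omega_i$ over the tables pinned by $s$.

**Lemma 7.** Let $\Gamma_0$ be an $r\times r$ PSD-valued function of the tables, with $\operatorname{tr}\Gamma_0\le n$. There are matrices $Z_s$ of a common shape, with $r$ columns, such that for every pin set $s$,
$$\mathbb E[\Gamma_0\mid s]=\Bigl(\sum_{s'\subseteq s}Z_{s'}\Bigr)^{\!\mathsf T}\Bigl(\sum_{s'\subseteq s}Z_{s'}\Bigr),$$
and
$$\sum_s\omega(s)\|Z_s\|_F^2\le41^\mu rn .$$

*Proof.* We construct a PSD-valued function $\Gamma_i$ of tables $i+1,\dots,\mu$. Fix these tables and regard $\Gamma_{i-1}$ as a function of table $i$. Let $\mathbb E_i$ be the expectation over that table, and define $\Delta_s$ as in Lemma 6. Form the block row and its Gram matrix
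$$Y=\Bigl[(\mathbb E_i\Gamma_{i-1})^{1/2}\ \Big|\ \bigl(\sqrt{\omega_i}\,\Delta_s\bigr)_{s\in\Sigma_i}\Bigr],\qquad\Gamma_i=Y^{\mathsf T}Y .$$
The nonzero eigenvalues of $\Gamma_i$ are those of
$$YY^{\mathsf T}=\mathbb E_i\Gamma_{i-1}+\frac{N_i}{6\ln q}\,\mathbb E_s\Delta_s^2 .$$
Since $q^{p-1}=e$, we have $(2\ln q/N_i)^{1/p}\le2e\ln q/N_i\le 6\ln q/N_i$. The triangle inequality, Jensen's inequality and Lemma 6 now give
$$\|\Gamma_i\|_p\le2\bigl(\mathbb E_i\|\Gamma_{i-1}\|_p^p\bigr)^{1/p}.$$
Hence the constant matrix $\Gamma_\mu$ has $\|\Gamma_\mu\|_p\le2^\mu n$. Its order is $r\prod_i(1+|\Sigma_i|)\le rq^{3\mu}$. By Hölder's inequality,
$$\operatorname{tr}\Gamma_\mu\le(rq^{3\mu})^{1-1/p}\,2^\mu n\le(2e^3)^\mu rn\le41^\mu rn .$$

Let $\mathbf e_\emptyset$ and $\mathbf e_{s_i}$, for $s_i\in\Sigma_i$, be the unit vectors that index the blocks of $Y$. Given a pin set $s$, put $\ell_i=\mathbf e_\emptyset$ if table $i$ is not pinned. Put $\ell_i=\mathbf e_\emptyset+\omega_i^{-1/2}\mathbf e_{s_i}$ if its pin is $s_i$.

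Then $Y(I\otimes\ell_i)$ is the square root of the expectation of $\Gamma_{i-1}$ over table $i$, conditioned on its pin if there is one. That expectation therefore equals $(I\otimes\ell_i)^{\mathsf T}\Gamma_i(I\otimes\ell_i)$. The tables are independent, so iteration gives
$$\mathbb E[\Gamma_0\mid s]=L^{\mathsf T}\Gamma_\mu L,\qquad L=I_r\otimes\ell_1\otimes\dots\otimes\ell_\mu .$$

The columns of $\Gamma_\mu^{1/2}$ form blocks of $r$ columns, indexed by pin sets. Let $Z_s$ be block $s$ divided by $\sqrt{\omega(s)}$. Then $\Gamma_\mu^{1/2}L=\sum_{s'\subseteq s}Z_{s'}$ and $\sum_s\omega(s)\|Z_s\|_F^2=\operatorname{tr}\Gamma_\mu$. ∎

### B. Proof of Lemma 5

*Step 1: the parity functional.* For $z\in\{0,1\}^{E(X)}$, define a matching $y(z)$ of $H$. It contains the edges of $X$ with $z_e=1$. In each clique, the remaining ports are paired by a fixed rule, and a leftover port is matched to the center. Only centers can be uncovered, so $y(z)$ is a maximal matching.

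Write $\chi_F(z)=(-1)^{\sum_{e\in F}z_e}$. The number of uncovered vertices is
$$U(z)=\sum_{i\in V(X)}\frac{1+\chi_{\partial\{i\}}(z)}2 .$$
For a matching $T$ of $H$, the function $y^T(z)=\mathbf 1[T\subseteq y(z)]$ has degree at most $4|T|$.

Following [17], define a linear functional $\Lambda$. Put $\Lambda(\chi_F)=(-1)^{|A|}$ if $F=\partial A$ with $|A|<\tau/2$, and put $\Lambda(\chi_F)=0$ if $F$ is not a cut of $X$. The set $A$ is unique, because $X$ is connected and $\tau$ is odd. Then
$$\Lambda(1)=1,\qquad\Lambda(U)=0,\qquad|\Lambda(f)|\le\sum_F|\hat f(F)|\le2^\tau\max|f| ,$$
where the last bound uses $|E(X)|=2\tau$.

Moreover, $\Lambda(f^2)\ge0$ if $\deg f\le\iota\tau/12$. To see this, group the sets $F$ of at most that size, putting two together when their symmetric difference is a cut. Fix $F_0$ in a group. Each member has $F\triangle F_0=\partial A_F$ with $|A_F|\le\tau/6$, by expansion. Within the group, $\Lambda(\chi_F\chi_{F'})=(-1)^{|A_F|}(-1)^{|A_{F'}|}$, and across groups the value is $0$. So $\Lambda(f^2)$ is a sum of squares.

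*Step 2: planting.* Suppose $S_\zeta(x,M)=\operatorname{tr}(A_xG_M)$ with PSD factors of order $r$. Let $x$ be uniform. Restrict the factors to the range of $\mathbb E_xA_x$ and apply a congruence, so that $\mathbb E_xA_x=I$. This does not increase $r$. Now $\operatorname{tr}G_M=\mathbb E_xS_\zeta(x,M)\le n$, and at least half of all $x$ satisfy $\operatorname{tr}A_x\le2r$.

Generate $M$ from the tables. For $e=(u,v)$, include the edge between $(u,a)$ and $(v,a')$ exactly when
$$\pi_u(a)=e,\qquad\pi_v(a')=e,\qquad\sigma_e(a)=a' .\tag{5}$$
This is always a matching. Apply Lemma 7 to $\Gamma_0=G_M$.

For a matching $T$ of $H$, let $s(x,T)$ consist of the three pins (5), with $a=x_u$ and $a'=x_v$, for each $e\in T$. These pins lie in distinct tables. Conditioned on $s(x,y(z))$, the set $M\cap E_x$ contains the copy of $y(z)$, and equals it by maximality. Thus $S_\zeta(x,M)=U(z)-\zeta$.

Let $B_T(x)$ be the sum of $Z_{s'}$ over the $7^{|T|}$ sets $s'\subseteq s(x,T)$ that keep at least one pin of every edge of $T$. Lemma 7 yields, for all $x$ and $z$,
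$$U(z)-\zeta=\Bigl\|\sum_Ty^T(z)\,B_T(x)A_x^{1/2}\Bigr\|_F^2 .\tag{6}$$

*Step 3: decay of the coefficients.* Fix $T$ and one of the $7^{|T|}$ choices of pins to keep. This defines a random pin set $s'(x)$. The edges of $T$ have disjoint ends, so the probability of each possible value of $s'(x)$ is a product over these edges. An edge contributes $q^{-2}$ if its permutation pin is kept, and at most $q^{-1}$ otherwise.

A vertex table has $\omega_i\ge1/(30\ln q)$, and a permutation has $\omega_i\ge q^{-3/2}/(30\ln q)$. For every possible value $s$, and $q$ above an absolute constant,
$$\frac{\Pr[s'(x)=s]}{\omega(s)}\le\Bigl(\frac{(30\ln q)^3}{\sqrt q}\Bigr)^{|T|}\le q^{-|T|/3}.$$
Lemma 7 and Minkowski's inequality give
$$\bigl(\mathbb E_x\|B_T(x)\|_F^2\bigr)^{1/2}\le7^{|T|}\,q^{-|T|/6}\,(41^\mu rn)^{1/2}.\tag{7}$$

*Step 4: the rank bound.* Put $\gamma=\iota/48$. Apply $\Lambda$ to (6) and expand the square. The left side becomes $-\zeta\le-1/2$. By Step 1, the pairs $T,T'$ with $|T|,|T'|\le\gamma\tau$ have a nonnegative total. Hence every $x$ with $\operatorname{tr}A_x\le2r$ satisfies
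$$\frac12\le2\cdot2^\tau\cdot2r\sum_{|T|>\gamma\tau}\ \sum_{T'}\|B_T(x)\|_F\,\|B_{T'}(x)\|_F .$$

At least half of all $x$ qualify, and $H$ has at most $2^{12\tau}$ matchings. Average over $x$, and apply the Cauchy–Schwarz inequality and (7). This gives
$$1\le C_1^\tau\,r^2\,q^{-\gamma\tau/6}$$
for an absolute constant $C_1$. For $q\ge C_1^{12/\gamma}$, we conclude that $r\ge q^{\gamma\tau/24}$. ∎
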